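# A Simpler Proof of Strong Convergence of Modified Mann Iteration for Generalized Resolvents in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Plubtieng and Sriprad (2009) proved strong convergence of a modified Mann iteration for the generalized resolvents of a maximal monotone operator that has a zero. Their setting is a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. We give a short proof, under their conditions on the parameters, from a single resolvent inequality. No continuity of the duality mapping is used, so the theorem holds in every smooth, uniformly convex space. Their weak convergence theorem and their application to convex minimization are also recovered.

## 1. Introduction

Let $E$ be a smooth real Banach space with dual $E^*$ and duality mapping $J$. Many problems, convex minimization among them, ask for a zero of a maximal monotone operator $T$. In a Hilbert space, Rockafellar [1] showed that the proximal point algorithm $x_{n+1}=(I+r_nT)^{-1}x_n$ converges weakly if $T$ has a zero and $\inf r_n>0$. Kamimura and Takahashi [2] and Xu [3] obtained strong convergence by averaging each iterate with a fixed anchor.

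In a Banach space, the averages can be formed in $E^*$ or in $E$. For $T\subset E\times E^*$, the first choice gives $x_1=x\in E$ and

$$
\begin{aligned}
Jy_n&=\alpha_nJx_n+(1-\alpha_n)J(J+r_nT)^{-1}Jx_n,\\
Jx_{n+1}&=\beta_nJx+(1-\beta_n)Jy_n.
\end{aligned}
\tag{1.1}
$$

Kohsaka and Takahashi [4] treated the case $\alpha_n\equiv0$ with $r_n\to\infty$, and Aoyama, Kimura and Kohsaka [5] later relaxed the condition on $r_n$. Li and Song [6] introduced the weights $\alpha_n$, following Kim and Xu [7].

For the second choice, Ibaraki and Takahashi [8] used a maximal monotone operator $B\subset E^*\times E$ and its generalized resolvents $J_r=(I+rBJ)^{-1}$. Plubtieng and Sriprad [9] merged the two iterations of [8] into the scheme $x_1=x\in E$ and

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\
x_{n+1}&=\beta_nx+(1-\beta_n)y_n,
\end{aligned}
\tag{1.2}
$$

where $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$. Their main result [9, Theorem 3.1] assumes that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, that $B^{-1}0\ne\emptyset$, and that

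$$
\alpha_n\to0,\qquad \beta_n\to0,\qquad \sum_{n=1}^\infty\beta_n=\infty,\qquad r_n\to\infty.
\tag{1.3}
$$

It concludes that $x_n\to Rx$, where $R$ is the sunny generalized nonexpansive retraction onto $(BJ)^{-1}0$.

The proof in [9] leads to an error term containing $Jx_{n+1}$, whereas the operator $B$ gives information about $JJ_{r_n}x_n$. A separate step compares the two, using the norm-to-weak\* uniform continuity of $J$ on bounded sets. We show that this step can be omitted, together with the hypothesis behind it. We estimate the passage from $y_n$ to $y_{n+1}$, handling the anchor and the resolvent that follows it in one inequality. The error term then contains $JJ_{r_{n+1}}x_{n+1}$ from the outset.

The use of weak cluster points and a scalar recursion is classical [2, 3]. Looking at $\{y_n\}$ also has precedents. In a Hilbert space with $\alpha_n\equiv0$, this sequence is Xu's regularization method [10] (see also [11]), and estimates such as (3.2) below are familiar in that setting. For nonexpansive mappings, Cheval, Kohlenbach and Leuştean [12, Proposition 3.2] identify the intermediate sequence of the Kim–Xu scheme with the Tikhonov–Mann iteration. Our contribution is to show that this viewpoint, combined with Lemma 2.3, removes the continuity of $J$ from the analysis of (1.2). We know of no earlier proof that does so.

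Section 2 proves the auxiliary lemmas from standard facts. Section 3 contains the strong convergence theorem and, for completeness, the weak one. Section 4 treats convex minimization. We do not revisit the rate estimates of [9].

## 2. Preliminaries

Throughout, $E$ is a smooth, strictly convex, reflexive real Banach space. Every smooth, uniformly convex Banach space is of this kind. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The duality mapping is determined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. It is a strictly monotone bijection of $E$ onto $E^*$. The space $E^*$ is again smooth, strictly convex and reflexive, with duality mapping $J^{-1}$. The Gâteaux derivatives of $\|\cdot\|^2$ on $E$ and $E^*$ are $2J$ and $2J^{-1}$, respectively (see [13]).

Let $B\subset E^*\times E$ be maximal monotone with $B^{-1}0\neq\emptyset$, and put

$$Z=(BJ)^{-1}0=J^{-1}(B^{-1}0).$$

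By maximality, $v^*\in B^{-1}0$ if and only if $\langle b,b^*-v^*\rangle\ge0$ for all $(b^*,b)\in B$. Hence $B^{-1}0$ is closed and convex. Passing to the limit in $\langle b-v_n,b^*-v_n^*\rangle\ge0$ also shows that

$$
(v_n^*,v_n)\in B,\quad v_n^*\rightharpoonup v^*,\quad v_n\to0\quad\Longrightarrow\quad v^*\in B^{-1}0.
\tag{2.1}
$$

Rockafellar's surjectivity theorem [14] states that $J^{-1}+rB$ has range $E$ for every $r>0$. Thus for each $u\in E$ there is a point $z$ with

$$
\Bigl(Jz,\frac{u-z}{r}\Bigr)\in B.
\tag{2.2}
$$

It is unique because $J$ is strictly monotone, and it is denoted by $J_ru$.

Following Alber [15], put $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$. This function is convex in $u$, vanishes when $u=v$, and satisfies

$$
\phi(u,v)\ge(\|u\|-\|v\|)^2.
\tag{2.3}
$$

Expanding the definition gives the three-point identity (cf. [16])

$$
\phi(w,q)=\phi(w,z)+\phi(z,q)+2\langle w-z,Jz-Jq\rangle.
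\tag{2.4}
$$

A *retraction* onto $Z$ is a mapping $Q:E\to Z$ that fixes each point of $Z$. It is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$. It is *generalized nonexpansive* if $\phi(Qu,q)\le\phi(u,q)$ for all $u\in E$ and $q\in Z$.

The first two lemmas are known. One converts convergence in $\phi$ to norm convergence, and the other describes the limit.

**Lemma 2.1** (see [17]). *Suppose that $E$ is uniformly convex. If $\{u_n\}$ and $\{v_n\}$ are bounded and $\phi(u_n,v_n)\to0$, then $u_n-v_n\to0$.*

*Proof.* Put $m_n=(u_n+v_n)/2$. Convexity gives $\phi(m_n,v_n)\le\phi(u_n,v_n)/2\to0$. By (2.3), every subsequence has a further subsequence along which $\|u_n\|$, $\|v_n\|$ and $\|m_n\|$ have a common limit. Along it, $u_n-v_n\to0$ by uniform convexity. □

**Lemma 2.2** (see [18, 19]). *For each $x\in E$ there is exactly one $p\in Z$ such that*

$$
\langle x-p,v^*-Jp\rangle\le0\quad\text{for all }v^*\in B^{-1}0.
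\tag{2.5}
$$

*The mapping $R:x\mapsto p$ is the unique sunny generalized nonexpansive retraction of $E$ onto $Z$.*

*Proof.* The function $v^*\mapsto\|v^*\|^2-2\langle x,v^*\rangle$ is continuous, convex and coercive. By reflexivity it attains its minimum over $B^{-1}0$ at some point $Jp$. Its derivative there is $2(p-x)$, which gives (2.5). If $p'$ is another solution, adding the two inequalities gives $\langle p-p',Jp-Jp'\rangle\le0$, so $p=p'$.

Uniqueness in (2.5) shows that $R$ fixes each point of $Z$ and is sunny. By (2.4) and (2.5), $\phi(x,q)\ge\phi(p,q)$ for $q\in Z$, so $R$ is generalized nonexpansive.

Conversely, let $Q$ be any such retraction and put $p=Qx$. Then $\phi(p,q)\le\phi(p+t(x-p),q)$ for $t\ge0$ and $q\in Z$. Differentiating at $t=0$ gives $\langle x-p,Jp-Jq\rangle\ge0$, which is (2.5). □

The next lemma is the only estimate for the resolvent that we need. Its case $w=u$ is an inequality of Ibaraki and Takahashi [8]. Our proof of strong convergence depends on the freedom to choose $w\ne u$.

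**Lemma 2.3.** *Let $u,w\in E$, $q\in Z$, $r>0$ and $z=J_ru$. Then*

$$
\phi(z,q)+\phi(w,z)\le\phi(w,q)+2\langle u-w,Jz-Jq\rangle.
\tag{2.6}
$$

*Proof.* By (2.4), the right side minus the left side equals $2\langle u-z,Jz-Jq\rangle$. This is nonnegative by the monotonicity of $B$, applied to (2.2) and $(Jq,0)\in B$. □

## 3. Convergence Theorems

We begin with the main result. A uniformly Gâteaux differentiable norm is smooth, so the last assertion below contains [9, Theorem 3.1].

**Theorem 3.1.** *Let $E$ be a smooth, strictly convex, reflexive Banach space, and let $B\subset E^*\times E$ be maximal monotone with $B^{-1}0\ne\emptyset$. Let $R$ be the sunny generalized nonexpansive retraction onto $(BJ)^{-1}0$. If $\{x_n\}$ is given by (1.2) and the parameters satisfy (1.3), then $\phi(x_n,Rx)\to0$. If $E$ is also uniformly convex, then $x_n\to Rx$.*

*Proof.* Write

$$
p=Rx,\qquad h=\phi(\cdot,p),\qquad z_n=J_{r_n}x_n,\qquad \sigma_n=2\langle x-p,Jz_n-Jp\rangle.
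$$

The set $\{u:h(u)\le h(x)\}$ is bounded and convex and contains $x$. Every $J_r$ maps it into itself, by (2.6) with $w=u$. It therefore contains all $x_n$, $y_n$ and $z_n$.

In particular, $(x_n-z_n)/r_n\to0$. By (2.1) and (2.2), every weak subsequential limit of the bounded sequence $\{Jz_n\}$ lies in $B^{-1}0$. Reflexivity and (2.5) now give

$$
\limsup_{n\to\infty}\sigma_n\le0.
\tag{3.1}
$$

Apply (2.6) with $u=x_{n+1}$, $r=r_{n+1}$, $q=p$ and $w=\beta_np+(1-\beta_n)y_n$. Since $u-w=\beta_n(x-p)$ and $h(w)\le(1-\beta_n)h(y_n)$, we get

$$
h(z_{n+1})\le(1-\beta_n)h(y_n)+\beta_n\sigma_{n+1}.
\tag{3.2}
$$

Convexity of $h$ gives

$$
h(x_{n+1})\le(1-\beta_n)h(y_n)+\beta_nh(x).
\tag{3.3}
$$

As $y_{n+1}$ is a convex combination of $x_{n+1}$ and $z_{n+1}$, it follows that

$$
h(y_{n+1})\le(1-\beta_n)h(y_n)+\beta_n\bigl[\alpha_{n+1}h(x)+(1-\alpha_{n+1})\sigma_{n+1}\bigr].
\tag{3.4}
$$

Let $\varepsilon>0$. By (3.1) and $\alpha_n\to0$, there is an $N$ such that the bracket is at most $\varepsilon$ for $n\ge N$. By induction,

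$$
h(y_{n+1})\le\varepsilon+h(x)\prod_{k=N}^n(1-\beta_k)\qquad(n\ge N).
$$

The product tends to $0$ because $\sum\beta_k=\infty$. Hence $h(y_n)\to0$, and (3.3) with $\beta_n\to0$ gives $h(x_n)\to0$. If $E$ is uniformly convex, Lemma 2.1 gives $x_n\to p$. □

*Remark 3.2.* The recursion used in [9] is

$$
h(x_{n+1})\le(1-\beta_n)h(x_n)+2\beta_n\langle x-p,Jx_{n+1}-Jp\rangle.
$$

To control its last term, one proves $x_{n+1}-y_n\to0$ and $y_n-z_n\to0$, and then invokes the uniform continuity theorem for $J$ to obtain $Jx_{n+1}-Jz_n\rightharpoonup0$; see [9, (3.6)–(3.10)]. These steps have no counterpart above, where $J$ is evaluated only at $p$ and at the points $z_n$. In addition, the single inequality (2.6) replaces both Lemma 2.2 and Lemma 2.5 of [9].

The case $\alpha_n\equiv0$ of Theorem 3.1 gives the strong convergence theorem of Ibaraki and Takahashi, as stated in [9, Corollary 3.2]. Since the first assertion of the theorem needs no uniformity, it can also be applied in the dual space. It then covers scheme (1.1).

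**Corollary 3.3** (cf. Kohsaka and Takahashi [4], Li and Song [6]). *Let $E$ be a smooth, uniformly convex Banach space, and let $T\subset E\times E^*$ be maximal monotone with $T^{-1}0\neq\emptyset$. If $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy (1.3), then the sequence $\{x_n\}$ given by (1.1) converges strongly to a point of $T^{-1}0$.*

*Proof.* In the space $E^*$, the generalized resolvent of $B=T$ is

$$(I+rTJ^{-1})^{-1}=J(J+rT)^{-1}.$$

Thus $\{Jx_n\}$ is the iteration (1.2) in $E^*$ with anchor $Jx$. The function $\phi$ of $E^*$ takes the value $\phi(v,u)$ at $(Ju,Jv)$. Theorem 3.1 therefore gives $p\in T^{-1}0$ with $\phi(p,x_n)\to0$. By (2.3) and Lemma 2.1, $x_n\to p$. □

The same lemmas give the weak convergence theorem of [9]. Here we only condense the usual argument.

**Theorem 3.4** (see [9, Theorem 3.3]). *Let $E$ be a smooth, uniformly convex Banach space, and suppose that $J$ is weakly sequentially continuous. Let $B\subset E^*\times E$ be maximal monotone with $B^{-1}0\neq\emptyset$. If*

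$$
\sum_{n=1}^\infty\beta_n<\infty,\qquad\limsup_{n\to\infty}\alpha_n<1,\qquad\liminf_{n\to\infty}r_n>0,
$$

*then the sequence $\{x_n\}$ given by (1.2) has a weak limit in $(BJ)^{-1}0$.*

*Proof.* Put $z_n=J_{r_n}x_n$ and $d_n=(1-\alpha_n)\phi(x_n,z_n)$. For $q\in Z$, convexity and (2.6) with $w=u=x_n$ give

$$
\phi(x_{n+1},q)\le\phi(y_n,q)+\beta_n\phi(x,q)\le\phi(x_n,q)-d_n+\beta_n\phi(x,q).
$$

So the nonnegative sequence $\phi(x_n,q)+\phi(x,q)\sum_{k\ge n}\beta_k$ decreases by at least $d_n$ at step $n$. Hence $\phi(x_n,q)$ converges and $d_n\to0$. Since $\phi(z_n,q)\le\phi(x_n,q)$, both $\{x_n\}$ and $\{z_n\}$ are bounded. Lemma 2.1 gives $x_n-z_n\to0$, and therefore $(x_n-z_n)/r_n\to0$.

If $x_{n_i}\rightharpoonup v$, then $Jz_{n_i}\rightharpoonup Jv$, so $v\in Z$ by (2.1). Let $v'$ be another weak subsequential limit. The sequence $2\langle x_n,Jv-Jv'\rangle$ differs by a constant from $\phi(x_n,v')-\phi(x_n,v)$, so it converges. Computing its limit along both subsequences gives $\langle v-v',Jv-Jv'\rangle=0$, whence $v=v'$. By reflexivity, $\{x_n\}$ converges weakly to a point of $Z$. □

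## 4. Applications

Specializing to subdifferentials gives [9, Theorem 5.1], with smoothness in place of uniform smoothness.

**Theorem 4.1.** *Let $E$ be a smooth, uniformly convex Banach space. Let $f:E^*\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that $f$ attains its minimum. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy (1.3). Starting from $x_1=x\in E$, define*

$$
\begin{aligned}
z_n^*&=\operatorname*{arg\,min}_{v^*\in E^*}\Bigl\{f(v^*)+\frac{\|v^*\|^2-2\langle x_n,v^*\rangle}{2r_n}\Bigr\},\\
y_n&=\alpha_nx_n+(1-\alpha_n)J^{-1}z_n^*,\\
x_{n+1}&=\beta_nx+(1-\beta_n)y_n.
\end{aligned}
\tag{4.1}
$$

*Then $x_n\to Rx$, where $R$ is the sunny generalized nonexpansive retraction onto $J^{-1}(\operatorname{arg\,min}f)$.*

*Proof.* The subdifferential of a proper, convex, lower semicontinuous function on a Banach space is maximal monotone [20]. Take $B=\partial f\subset E^*\times E$, so that $B^{-1}0=\operatorname{arg\,min}f$, and put $z_n=J_{r_n}x_n$.

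By (2.2), $(x_n-z_n)/r_n\in\partial f(Jz_n)$. The second term in braces in (4.1) has derivative $(z_n-x_n)/r_n$ at $Jz_n$. Hence $Jz_n$ minimizes the sum, and by strict convexity it is the only minimizer. Thus $z_n^*=Jz_n$, the scheme (4.1) coincides with (1.2), and Theorem 3.1 applies. □
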